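# The Exact Trade-off between Felt Payload and Sticking in Torque-Limited Admittance Control under Unknown Environmental Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how light an unknown payload can feel on a power-assist robot that must be stable with every passive operator and environment. The robot is rigid, nonlinear and fully actuated, and its workspace is compact and convex. The motors and the operator have bounded force, and the motors can hold every load. Performance is measured by the mean force $\varepsilon$ needed to carry a load arbitrarily slowly, and by the fraction $\rho$ of the energy received during contacts that the operator must pay back as extra work. Every stable causal controller satisfies $\varepsilon\ge(1-\rho)\varepsilon^*$. The constant $\varepsilon^*$ is given by a variational formula and is positive whenever the load is uncertain. Conversely, if sensing and actuation are ideal and $\varepsilon^*$ is below the operator's strength, an explicit admittance controller attains every pair with $\varepsilon>0$ that satisfies the inequality strictly. For small $\varepsilon$ and uncertain loads, no controller that is passive under a constant power scaling can match it. The results extend to operators who can reuse only part of the energy they absorb.

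## I. Introduction

Powered exoskeletons and assist arms let a worker move a heavy object with a light touch on a handle. The weight of the object is usually unknown, and the robot touches its surroundings at places where no force is measured.

Kim et al. [1] studied this scenario for an upper-limb exoskeleton with force/torque (F/T) sensors only at the handles. They asked for stability with the operator in the loop, natural behavior under unsensed contact, and independence from the robot model and payload. Their controller bounds the windup that makes a standard admittance controller stick to a wall. It also has the *model shaping (MS) property*: the closed loop approaches a user-defined model as the gain grows. Their stability theorem, however, treats the operator's force as an external $\mathcal L_2$ signal and assumes unlimited torque. It leaves open how large the gain may be, and whether another controller could do better.

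Two difficulties stand in the way of an answer. First, a controller may learn the payload or depend on its whole past, so neither a transfer function nor a storage function can be assumed. Second, the operator and the environment store energy independently, and the robot is meant to deliver more work than it receives.

This paper answers the question for rigid robots with bounded motor and operator forces, under the assumptions of Section II. If a stable controller recovers from every contact by waiting, the operator must feel a load of at least an explicit constant $\varepsilon^*$. Stability, arbitrarily accurate masking of an uncertain load, and such recovery are therefore incompatible. A smaller felt load requires a form of sticking that only the operator's work can remove. The trade-off is linear, and with ideal sensing and actuation it is determined exactly, apart from its boundary.

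Section II states the problem and reviews related work. Section III shows why torque limits matter. Section IV presents the controller and the main theorems, which are proved in Section V. Section VI solves a one degree-of-freedom (DoF) example, Section VII draws consequences for powered upper-limb control, and Section VIII concludes.

## II. Problem Statement and Related Work

### A. Problem Statement (controller specification)

Consider the robot

$$M(q)\ddot q+C(q,\dot q)\dot q=\tau_a+\tau_h+\tau_d ,\qquad v=\dot q. \tag{1}$$

Here $\tau_a$ is the motor force and $\tau_h$ is the measured operator force. The unmeasured force $\tau_d$, called the environment, collects gravity, friction, contacts and the stops that keep $q$ in the workspace $Q\subset\mathbb R^n$. Let $B$ be the closed Euclidean unit ball. Three assumptions are made.

- **(A1)** $Q$ is compact and convex with nonempty interior. $M$ is $C^1$ and positive definite, and $C$ is the usual Coriolis matrix, so $\dot M-2C$ is skew-symmetric.
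- **(A2)** $|\tau_h|\le F$ and $\tau_a\in\mathcal U(q)$. The set $\mathcal U(q)$ is compact, convex and continuous in $q$, with $r_0B\subset\mathcal U(q)\subset\bar UB$. The constants $F,r_0,\bar U$ are positive.
- **(A3)** The possible loads are force fields $w_\alpha(q)$, jointly continuous, with $\alpha$ in a compact set. The motors can hold each of them: $-w_\alpha(q)\in\operatorname{int}\mathcal U(q)$.

Motions start at rest at $q_0$, stay in $Q$, and have locally Lipschitz velocity. Forces are measurable. A *controller* is any causal map $(q,\tau_h)\mapsto\tau_a$ that respects (A2). A *run* is a solution of (1) with that controller. Every pair $(q,\tau_h)$ defines a run, because (1) can be solved for $\tau_d$.

Fix $\eta\in(0,1]$ and define

$$p=\tau_h^Tv,\quad \phi(p)=\max\{p,\eta p\},\quad H(t)=\int_0^t\phi(p),\quad E(t)=\int_0^t\tau_d^Tv. \tag{2}$$

Thus $E$ is the energy spent by the environment, and $H$ is the energy spent by an operator who can reuse a fraction $\eta$ of absorbed work. The usual passive operator has $\eta=1$.

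**Definition 1 (Stability).** A controller is *stable* if $v\in\mathcal L_2$ on every run on $[0,\infty)$ along which $H$ and $E$ are bounded above.

This is stability with all operators and environments that have finite stored energy. Such systems keep $H$ and $E$ bounded above. Conversely, the operator force $\bar\tau_h$ of any such run is generated by the time-invariant system

$$\dot s=1,\qquad \dot x=-\phi(\tau_h^Tv),\qquad \tau_h=\min\{1,x\}\,\bar\tau_h(s),$$

with $s(0)=0$ and $x(0)=1+\sup H$. Its storage $x$ stays nonnegative for every input $v$. The environment is generated in the same way with $\eta=1$.

To measure performance, divide a run into consecutive *episodes* that begin and end at rest. Such a sequence is a *session*. Each episode is designated as one of two types.

- In a *transport* of load $\alpha$, the robot moves monotonically along the straight segment to a target in $Q$, and $\tau_d=w_\alpha(q)$ whenever $v\ne0$. Finite pauses are allowed. During a pause, the environment may support the robot and the operator may apply any admissible force.
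- In a *contact*, the motion and the external forces are arbitrary.

**Definition 2 (Felt load and sticking ratio).** Let $\varepsilon,\rho\ge0$. A controller is of *class $(\varepsilon,\rho)$* if there are a constant $c$ and an operator's rule, providing a transport for every past session, load and target, such that

$$H_{\rm tr}\le\varepsilon L+\rho A+c \tag{3}$$

in every finite session whose transports follow the rule. Here $H_{\rm tr}$ is the integral of $\phi(p)$ over the transports, $L$ is their total length, and $A$ is the integral of $\max\{-p,0\}$ over the contacts.

The number $\varepsilon$ is the mean force that a patient operator needs. It can be taken arbitrarily small for the desired dynamics

$$M_n\dot v+D_nv=\tau_h, \tag{4}$$

where $M_n$ and $D_n$ are constant, symmetric and positive definite.

The number $\rho$ measures the lasting effect of contact. Waiting is free in (3), so wall sticking of any finite duration is compatible with $\rho=0$. A controller that requires $\rho>0$ has a more persistent kind of sticking, which must be worked off.

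### B. Related Work

For a linear one-port, stability with all passive environments requires passivity [2]. Khong and van der Schaft [3] extended this to a class of time-varying linear maps, and Stramigioli [4] gave an energy-extraction argument for nonlinear systems. Two-port designs use passivity after a power scaling [5]. Trade-offs between performance and stability have long been known for extenders [6] and linear interaction controllers [7].

Saturation has mainly been studied for particular controllers. Kikuuwe [8] removes snapping-back after saturation. A describing-function analysis appears in [9], and [10] adapts a passivity controller to actuator limits. Unknown payloads can also be estimated online [11]. These works do not give a performance limit valid for all causal controllers.

Several known ideas are used below. Separating the energy balances of cycles by a hyperplane is the Hahn–Banach derivation of the Clausius inequality [12], and is related to the lossless S-procedure [13]. The potential in Lemma 1 is a required supply in the sense of Willems [14], and its smoothing is standard in Hamilton–Jacobi theory [15]. Force amplification with a virtual mass appears in [16], and online energy accounting appears in passivity observers [17] and energy tanks [18]. The account used here may run into unbounded debt, and the stability proof does not require closed-loop passivity.

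## III. High-Gain Admittance Controller with Torque Limits

With $e=q_n-q$, a scalar gain $K>0$ and a positive diagonal matrix $K_P$, the controller of [1] is

$$\tau_a=K(\dot e+K_Pe),\qquad M_n\ddot q_n+D_n\dot q_n=\tau_h-(\dot e+K_Pe). \tag{5}$$

In slow motion $\tau_a\approx K\tau_h$, so the operator bears the fraction $1/(K+1)$ of the load. Torque limits make this unsafe, even though the motors can hold every intended load.

*Motivating example.* A hoist has motor force at most $U$. The operator slowly raises bricks of total weight $U+F$, one at a time, through a height $\ell$. This costs $(U+F)\ell/(K+1)$. All the bricks are then lowered together. The motor bears only $U$, so the operator bears $F$ and receives the work $F\ell$. The bricks are back where they started, and the operator has gained energy whenever $K>U/F$. The cycle can be repeated forever. ∎

The next section gives the exact form of this obstruction for every controller and any number of joints.

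## IV. Admittance Controller with an Energy Debt

### A. Preliminaries

Let $\sigma(q,\zeta)=\max_{u\in\mathcal U(q)}u^T\zeta$. For a function $P$ that is smooth near $Q$, define

$$R_P=\max_{\alpha,\,q}|w_\alpha(q)+\nabla P(q)|,\qquad m_P=\min_{q,\,|\zeta|=1}\big[\sigma(q,\zeta)-\nabla P(q)^T\zeta\big].$$

The force $\nabla P$ acts as a fixed counterweight. Then $R_P$ is the largest load left uncompensated, and $m_P$ is the motor margin at the weakest pose and direction. The central quantity of this paper is

$$\boxed{\;\varepsilon^*=\inf_{P:\;m_P>0}\ \frac{R_P}{1+m_P/F}\;} \tag{6}$$

It does not depend on $M$. Let $\Delta=\max_{\alpha,\alpha',q}|w_\alpha(q)-w_{\alpha'}(q)|$. Since $R_P\ge\Delta/2$ and $m_P\le\bar U$,

$$\varepsilon^*\ge\varepsilon_0:=\frac{F\Delta}{2(F+\bar U)}. \tag{7}$$

Hence $\varepsilon^*>0$ whenever the load is uncertain.

### B. Control structure

Choose $P$ with $m_P>0$, and constants

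$$1\le k_0<1+m_P/F,\qquad k_1=k_0/\eta,\qquad k\ge k_1,\qquad \beta,\,d_0>0 .$$

The controller states are a nominal velocity $v_n$ and a scalar debt $d$, both initially zero. Let $\hat k(d)$ equal $k$ for $d\le0$, equal $k_1$ for $d\ge d_0$, and be affine in between. Define a fallback command and a desired command:

$$u_0=\nabla P+(k_0-1)\tau_h,\qquad u_1=\nabla P+(\hat k(d)-1)\tau_h+k\beta(v_n-v). \tag{8}$$

The controller consists of two steps.

1. Apply $\tau_a=u_0+\theta(u_1-u_0)$, where $\theta$ is the largest number in $[0,1]$ for which $\tau_a\in\mathcal U(q)$.
2. With $\kappa=k_0+\theta(\hat k(d)-k_0)$ and $z=\theta\beta(v-v_n)$, integrate

$$M_n\dot v_n+D_nv_n=z,\qquad \dot d=\frac{\kappa}{k}\,p-\phi(p). \tag{9}$$

The applied force is therefore

$$\tau_a=\nabla P+(\kappa-1)\tau_h-kz. \tag{10}$$

The controller uses neither $M$, nor $\tau_d$, nor the identity of the load.

To see that it is well defined, put $\delta=m_P-(k_0-1)F>0$. Then $u_0+\delta B\subset\mathcal U(q)$, and

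$$\frac1\theta=\max\Big\{1,\ \max_{|\zeta|=1}\frac{\zeta^T(u_1-u_0)}{\sigma(q,\zeta)-\zeta^Tu_0}\Big\}\le\max\Big\{1,\frac{|u_1-u_0|}{\delta}\Big\}. \tag{11}$$

The denominators are at least $\delta$, so (9) is locally Lipschitz in $(v_n,d)$. It also has linear growth. Each input $(q,\tau_h)$ thus has a unique, global, causal response.

*Revisiting the motivating example.* Lowering the overload saturates the motor. Then $\kappa<k$ while $p<0$, and for $\eta=1$ the debt rises. Subsequent bricks are lifted with reduced gain, and the operator's extra work repays the debt. A motionless wall creates no debt, since $p=0$ there. ∎

### C. Main results

The first two theorems show that stability with the operator in the loop is compatible with the MS property.

**Theorem 1 ($\mathcal L_2$ stability).** *Assume (A1) and (A2). For all parameter values above, the controller (8)–(9) is stable. On any run with $H\le E_h$,*

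$$\begin{aligned}&\tfrac12v^TMv+\tfrac k2v_n^TM_nv_n+k\int_0^t\big(\theta\beta|v-v_n|^2+v_n^TD_nv_n\big)\\&\qquad\le k(E_h+d_0)+E(t)+P(q(t))-P(q_0).\end{aligned} \tag{12}$$

*Proof.* See Section V-A.

**Theorem 2 (MS property).** *Assume (A1) and (A2), and fix $P,k_0,d_0$.*

*(a) Let $v^\circ$ be the response of (4), from rest, to the operator force of a run. On any interval $[0,T]$ without saturation ($\theta=1$), $|v-v^\circ|\le c_1/k+c_2/\beta$. The constants depend only on $M_n,D_n,F,\bar U$.*

*(b) Let a motion $q$ and a force $\tau_d$ be given. Suppose that $\tau^\circ=M_n\ddot q+D_n\dot q$ is Lipschitz with $\tau^\circ(0)=0$. Suppose also that $\tau^\circ$ and $M\ddot q+C\dot q-\tau_d-\tau^\circ$ stay a fixed positive distance inside $FB$ and $\mathcal U(q)$, respectively. For all large $k,\beta$, there is an unsaturated run with this $q$ and $\tau_d$ such that $\|\tau_h-\tau^\circ\|_\infty=O(1/k+1/\beta)$.*

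*Proof.* See Section V-B.

The third theorem is the main result. It gives the price of this accuracy and shows that no controller pays less.

**Theorem 3 (Performance limit).** *Assume (A1)–(A3), and let $\varepsilon,\rho\ge0$.*

*(a) If any stable causal controller is of class $(\varepsilon,\rho)$, then*

$$\varepsilon\ge(\eta-\rho)\,\varepsilon^*\qquad\text{and}\qquad F\ge\eta\,\varepsilon^*. \tag{13}$$

*(b) If $\varepsilon>0$ and both inequalities are strict, the controller (8)–(9), with suitable parameters, is stable and of class $(\varepsilon,\rho)$ with $c=0$.*

*Proof.* See Sections V-C and V-D.

**Remark 1.** For $\rho=0$, the proof takes $k=k_1$, so the debt is unused. A fixed counterweight and a saturated constant-gain amplifier with a virtual mass then approach the optimum. Payload estimation, gain scheduling and learning cannot lower the worst-case felt load.

## V. Theoretical Derivation

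### A. $\mathcal L_2$ stability (Proof of Theorem 1)

Let $V=\frac12v^TMv+\frac k2v_n^TM_nv_n$. By (1), (9), (10) and skew-symmetry,

$$\dot V+k\big(\theta\beta|v-v_n|^2+v_n^TD_nv_n\big)=\kappa p+\dot E+\dot P=k(\dot H+\dot d)+\dot E+\dot P .$$

Hence (12) follows once it is shown that

$$H(t)+d(t)\le E_h+d_0. \tag{14}$$

This is immediate if $d(t)\le d_0$. Otherwise, let $t_0<t$ be the last time at which $d=d_0$. On $[t_0,t]$ we have $\eta k_1\le\kappa\le k_1$, so $\kappa p\le k_1\phi(p)$ for both signs of $p$. Thus $\dot H+\dot d\le(k_1/k)\dot H$, and

$$H(t)+d(t)\le d_0+\Big(1-\frac{k_1}k\Big)H(t_0)+\frac{k_1}kH(t)\le d_0+E_h .$$

This proves (14).

If $E$ is also bounded above, (12) bounds $v$ and $v_n$. Then $u_1-u_0$ is bounded, and (11) bounds $\theta$ away from zero. The integral in (12) now gives $v_n\in\mathcal L_2$ and $v-v_n\in\mathcal L_2$. Therefore $v\in\mathcal L_2$. ∎

### B. MS Property (Proof of Theorem 2)

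Put $G=2\bar U+F$ and $d^+=\max\{d,0\}$.

(a) When $\theta=1$ and $d>0$,

$$\dot d\le(\hat k(d)/k-1)\,p\le|p|\,d/d_0 .$$

Gronwall's inequality gives $d^+=0$ on $[0,T]$, so $\kappa=k$. By (10),

$$z-\tau_h=-(\tau_a+\tau_h-\nabla P)/k,\qquad |z-\tau_h|\le G/k .$$

The difference $v_n-v^\circ$ is the response of the exponentially stable system (4) to $z-\tau_h$. Its norm is therefore at most $c_1/k$. Finally, $|v-v_n|=|z|/\beta\le(F+G)/\beta$.

(b) Solve the first equation of (9) with $\theta=1$. Then $\tilde z=z-\tau^\circ$ satisfies

$$M_n\dot{\tilde z}+(D_n+\beta I)\tilde z=-(M_n\dot\tau^\circ+D_n\tau^\circ),\qquad\tilde z(0)=0 .$$

Let $G'$ bound the right-hand side. The quantity $\tilde z^TM_n\tilde z$ decreases whenever $|\tilde z|>G'/\beta$, so $\|\tilde z\|_\infty=O(1/\beta)$. Set

$$\tau_h=z+(M\ddot q+C\dot q-\tau_d-\nabla P)/k .$$

The expression in parentheses has norm at most $G$, which gives the stated error. Equations (1) and (10) hold with $\kappa=k$, and $\dot d=p-\phi(p)\le0$ keeps $\hat k(d)=k$.

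For large gains, the assumed margins give $\tau_h\in FB$ and $u_1=M\ddot q+C\dot q-\tau_d-\tau_h\in\mathcal U(q)$. Thus $\theta=1$ is consistent. By uniqueness, these signals are the controller's response. ∎

### C. Performance Limit (Proof of Theorem 3(a))

The proof first finds a cycle that does not depend on the controller, and then repeats it.

Fix $\bar\varepsilon\ge0$. A *chain* is a finite sequence of consecutive oriented segments in $Q$, starting at $q_0$, each with a label. Its cost $(s_1,s_2)$ is the integral along the chain of the following density:

$$\begin{cases}\big(\bar\varepsilon|v|,\ \ w_\alpha(q)^Tv\big)&\text{for the label }\alpha,\\[2pt] \big(-F|v|,\ \ F|v|+\sigma(q,-v)\big)&\text{for the label “resisted”},\\[2pt] \big(0,\ \ \sigma(q,-v)\big)&\text{for the label “free”}.\end{cases} \tag{15}$$

The cost does not depend on the speed of traversal.

**Lemma 1.** *If $\bar\varepsilon<\varepsilon^*$, some closed chain has $s_1<0$ and $s_2<0$.*

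*Proof.* Suppose that there is no such chain. We show that $\varepsilon^*\le\bar\varepsilon$.

*Step 1: a constant gain.* The set of costs of closed chains is closed under addition. If its convex hull met the open negative quadrant, so would a rational convex combination. An integer multiple of that combination would be the cost of a closed chain, which is excluded.

By separation, there is a nonzero pair $\lambda_1,\lambda_2\ge0$ with $\lambda_1s_1+\lambda_2s_2\ge0$ on all closed chains. A resisted round trip has $s_1<0$, so $\lambda_2>0$. Normalize $\lambda_2=1$.

*Step 2: a potential.* Let $S(x)$ be the infimum of $\lambda_1s_1+s_2$ over chains ending at $x$. Closing a chain with a free segment gives $S(x)\ge-\bar U|x-q_0|$, so $S$ is finite.

Appending a segment shows that $S(y)-S(x)$ is at most the weighted cost of $[x,y]$ under every label. The free label shows that $S$ is $\bar U$-Lipschitz. By Rademacher's theorem, $S$ is differentiable almost everywhere. At each interior point of differentiability, short segments give, for all $v$ and $\alpha$,

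$$\begin{aligned}\nabla S^Tv&\le\lambda_1\bar\varepsilon|v|+w_\alpha^Tv,\\ \nabla S^Tv&\le(1-\lambda_1)F|v|+\sigma(q,-v),\\ \nabla S^Tv&\le\sigma(q,-v).\end{aligned}$$

Put $\lambda=\max\{1,\lambda_1\}$ and $P_0=-S$. Almost everywhere, for all $\alpha$ and all unit vectors $\zeta$,

$$|w_\alpha+\nabla P_0|\le\lambda\bar\varepsilon,\qquad \nabla P_0^T\zeta+(\lambda-1)F\le\sigma(q,\zeta). \tag{16}$$

*Step 3: smoothing.* Choose a ball $x_c+2rB\subset Q$ and a smooth probability density $\psi$ supported in $B$. For $0<\nu<1$, let

$$P_\nu(q)=\frac1{1-\nu}\int P_0\big((1-\nu)q+\nu(x_c+ry)\big)\,\psi(y)\,dy .$$

Since $Q$ is convex, $P_\nu$ is defined and smooth near $Q$. Its gradient is an average of $\nabla P_0$ over points within $\nu\operatorname{diam}Q$ of $q$.

Let $0<\xi<r_0/2$. The constraints (16) are convex in the gradient, and $w_\alpha$ and $\sigma$ are uniformly continuous. For small $\nu$, the function $P_\nu$ therefore satisfies (16) on all of $Q$ with $\xi$ added to the right-hand sides.

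Set $\gamma=2\xi/r_0$ and $P=(1-\gamma)P_\nu$. Using $\sigma(q,\zeta)\ge r_0$ and $|\nabla P_\nu|\le\bar U$, we obtain

$$m_P\ge\xi+(1-\gamma)(\lambda-1)F>0,\qquad R_P\le\lambda\bar\varepsilon+\xi+\gamma\bar U .$$

Substituting in (6) and letting $\xi\to0$ gives $\varepsilon^*\le\bar\varepsilon$. ∎

Now let a controller be of class $(\varepsilon,\rho)$, and suppose that $\varepsilon<(\eta-\rho)\varepsilon^*$. Then $\eta>\rho$. Apply Lemma 1 with $\bar\varepsilon=\varepsilon/(\eta-\rho)$. Let $\ell_t$ and $\ell_r$ be the total lengths of the load-labelled and resisted segments, so that $s_1=\bar\varepsilon\ell_t-F\ell_r$.

Traverse the chain repeatedly. Execute each load-labelled segment as a transport, using the operator's rule. Execute every other segment as a contact, with a fixed smooth, monotone, rest-to-rest timing of unit duration. On a resisted segment the operator opposes the motion with force $F$, and on a free segment $\tau_h=0$. By causality, these episodes form a run. Since $\ell_r>0$, the run is defined on $[0,\infty)$.

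After $N$ rounds, $L=N\ell_t$ and $A=NF\ell_r$. The contacts contribute $-\eta A$ to $H$. Hence (3) gives

$$H\le\varepsilon N\ell_t-(\eta-\rho)NF\ell_r+c=N(\eta-\rho)s_1+c. \tag{17}$$

In a transport, the environment spends $\int w_\alpha^Tv$. In a contact, the kinetic energy vanishes at both ends, so

$$\int\tau_d^Tv=-\int\tau_h^Tv-\int\tau_a^Tv\le-\int\tau_h^Tv+\int\sigma(q,-v),$$

whatever the controller does. These are the second components of (15). After $N$ rounds,

$$E\le Ns_2. \tag{18}$$

The increases of $H$ and $E$ within a round are bounded independently of $N$. In transports their rates are at most $F|v|$ and $\max|w_\alpha|\,|v|$, and the path length is fixed. In contacts the motion is fixed, so (1) bounds all forces uniformly.

By (17) and (18), $H$ and $E$ are bounded above and both tend to $-\infty$. Yet the resisted segments add the same positive amount to $\int|v|^2$ in every round. The controller is not stable. This proves the first inequality in (13).

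Finally, every transport costs at most $F$ times its length. A controller of any class is therefore also of class $(F,0)$. The first inequality applied to this class gives $F\ge\eta\varepsilon^*$. ∎

### D. Attainment of the Limit (Proof of Theorem 3(b))

By (6), choose $P$ and $k_0$ with $R_P/k_0$ so close to $\varepsilon^*$ that $\eta R_P/k_0<F$ and $(\eta-\rho)R_P/k_0<\varepsilon$. If $\rho<\eta$, set $k=k_0/(\eta-\rho)$. Otherwise take any $k>\max\{k_1,R_P/\varepsilon\}$. In both cases $k\ge k_1$ and

$$R_P<k\varepsilon,\qquad R_P<k_1F,\qquad \eta-k_0/k\le\rho. \tag{19}$$

The parameters $\beta$ and $d_0$ are arbitrary, and stability follows from Theorem 1.

*Contacts.* If $p\ge0$, then $\dot d\le0$. If $p<0$, then $\dot d=(\eta-\kappa/k)|p|\le\rho|p|$. The total increase of $d^+$ over the contacts is thus at most $\rho A$.

*Transports.* The operator first waits while the environment holds the robot. With $v=0$, the debt is constant and

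$$\tfrac{d}{dt}\,\tfrac12v_n^TM_nv_n\le-v_n^TD_nv_n .$$

Hence $v_n$ can be made arbitrarily small.

Next prescribe a smooth, monotone, rest-to-rest motion along the segment, slowed to a duration $T$. Solve for $v_n$ and $z$ with $\theta=1$, and put

$$Y=M\ddot q+C\dot q+kz-w_\alpha-\nabla P .$$

The equation for $v_n$ is linear and exponentially stable. As the waiting time and $T$ grow, $z\to0$ and $Y+w_\alpha+\nabla P\to0$ uniformly. Define $d$ and the operator force by

$$\dot d=\frac{Y^Tv}{k}-\phi\Big(\frac{Y^Tv}{\hat k(d)}\Big),\qquad\tau_h=\frac{Y}{\hat k(d)} .$$

The first equation is Lipschitz in $d$. These signals satisfy (1), (9) and (10) with $\kappa=\hat k(d)\in[k_1,k]$.

It remains to check the constraints. By (19), we can arrange $|Y|\le\min\{k\varepsilon,k_1F\}$, so $|\tau_h|\le F$. The command $u_1$ is uniformly close to

$$\frac1\kappa\nabla P+\Big(1-\frac1\kappa\Big)(-w_\alpha).$$

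This is a convex combination of two points that lie in $\mathcal U(q)$ with a uniform margin. Thus $u_1\in\mathcal U(q)$ and $\theta=1$, so the signals form a run.

On the set $\{d>0\}$, we have $\phi(p)+\frac{d}{dt}d^+=Y^Tv/k$. On $\{d\le0\}$, the derivative of $d^+$ vanishes almost everywhere, and $\phi(p)\le|Y||v|/k$. Throughout the transport, therefore,

$$\phi(p)+\tfrac{d}{dt}d^+\le\varepsilon|v| .$$

Adding all episodes and using $d(0)=0$ gives $H_{\rm tr}+d^+\le\varepsilon L+\rho A$ at the end of the session. This implies (3) with $c=0$. ∎

## VI. Illustration using a 1 DoF Hoist

Let $\mathcal U=[-U,U]$ and $w_\alpha=-\alpha$, with weights $\alpha\in[W_1,W_2]$ and $0\le W_1<W_2<U$. If $P'$ takes the value $g$ anywhere, the quotient in (6) is at least

$$\frac{F\max\{W_2-g,\ g-W_1\}}{F+U-|g|},$$

with equality for linear $P$. On $(-U,U)$, this expression decreases up to $g=(W_1+W_2)/2$ and increases afterwards. Hence

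$$\varepsilon^*=\frac{F\,(W_2-W_1)}{2(F+U)-W_1-W_2}<F. \tag{20}$$

The second condition in (13) is automatic here.

For illustration, take weights from $0$ to $250$ N, with $U=400$ N, $F=150$ N and $\eta=1$. Then $\varepsilon^*\approx44$ N. No stable controller that recovers by waiting can guarantee a lighter feel, although the motor alone can lift every load. A felt load of $5$ N requires $\rho\ge0.886$ and is attained for $\rho=0.89$.

## VII. Consequences for Powered Upper-Limb Control

### A. Achievable gain

**Corollary 1.** *Assume (A1)–(A3), and let $W=\max_{\alpha,q}|w_\alpha(q)|$. Apply (5) with infeasible commands projected onto $\mathcal U(q)$. If this controller is stable, then*

$$\frac{W}{K+1}\ge\min\{F,\eta\varepsilon^*\}.$$

*Proof.* Otherwise, choose $\varepsilon$ strictly between the two sides. While the robot is held at rest, let the operator apply $\tau_h=-w_\alpha/(K+1)$. Then $M_n\ddot e+(D_n+I)\dot e+K_Pe=\tau_h$, so $(\dot e,K_Pe)\to(0,\tau_h)$.

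After a long wait, prescribe a slow motion along the segment. Eliminating $\tau_h$ from (1) and (5) gives

$$M_n\ddot e+D_n\dot e+(K+1)(\dot e+K_Pe)=(M-M_n)\ddot q+(C-D_n)\dot q-w_\alpha .$$

This linear system is exponentially stable and starts near its equilibrium. Its input is the slowly varying signal $-w_\alpha$ plus a small term. Hence $\dot e+K_Pe$ and $\tau_h$ stay uniformly close to $-w_\alpha/(K+1)$. The command is feasible by (A2) and (A3), and $|\tau_h|\le\varepsilon$. The controller is thus of class $(\varepsilon,0)$, contrary to Theorem 3. ∎

For the illustrative hoist, stability requires $K+1\le5.7/\eta$. The value $K=1000$ used in [1] would violate this bound on that hoist even for $\eta=0.01$. This does not contradict the stability theorem of [1], which concerns an unsaturated robot with an external $\mathcal L_2$ input.

### B. Limit of passivity-based design

Call a closed loop *scaled passive* if, for some nonzero pair $\lambda_h,\lambda_e\ge0$, the integral $\int_0^t(\lambda_h\tau_h+\lambda_e\tau_d)^Tv$ is bounded below on every run.

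**Corollary 2.** *Assume (A1)–(A3). No controller of class $(\varepsilon,\rho)$ with $\varepsilon<\varepsilon_0$ is scaled passive, whatever the value of $\rho$. Consequently, if $\Delta>0$ and $\varepsilon^*<F$, there are controllers that are stable with all passive operators and environments but are not scaled passive.*

*Proof.* Suppose that the closed loop is scaled passive. Repeated resisted round trips give $\lambda_hF\le\lambda_e(F+\bar U)$, so $\lambda_e>0$.

Choose a short segment and two loads whose difference has mean component along the segment arbitrarily close to $\Delta$. Repeatedly transport one load out and the other back, in the order in which the environment gains energy. No further contacts occur, so (3) and $p\le\phi(p)$ give $\lambda_e\Delta\le2\lambda_h\varepsilon$. The two inequalities imply $\varepsilon\ge\varepsilon_0$.

For the last statement, apply Theorem 3(b) with $\eta=\rho=1$ and $0<\varepsilon<\varepsilon_0$. ∎

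### C. Other hardware

Theorem 3(a) also covers controllers with sampling and latency, since these are causal maps. An additional F/T sensor at the tool, read with any positive latency, does not evade it. A controller tailored to $M$ can already compute the past of $\tau_d$ from (1).

Unactuated joints do matter. Suppose that $\mathcal U(q)$ contains the origin but lies in a hyperplane at some pose. The proof of Theorem 3(a) never uses that the motors can hold the loads, so it applies to the enlarged sets $\mathcal U(q)+\xi B$. For these sets, $m_P\le\xi$. Letting $\xi\to0$ gives

$$\varepsilon\ge(\eta-\rho)\inf_PR_P .$$

For $\eta=1$ and $\rho=0$, a single unactuated direction thus prevents every stable controller from outperforming an ideal fixed counterweight.

## VIII. Conclusion

For rigid, torque-limited assist robots satisfying (A1)–(A3), this paper determined, apart from the boundary, which felt loads and sticking ratios are compatible with stability. The limit is $\varepsilon=(\eta-\rho)\varepsilon^*$, subject to $F\ge\eta\varepsilon^*$, and it applies to every causal controller. An admittance controller with one debt variable approaches the limit and has the MS property. For uncertain loads it reaches accuracies that no scaled-passive design can reach.

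The study is theoretical. The felt load is a quasi-static measure, and the constructed controller assumes exact, instantaneous sensing and actuation. The destabilizing operator and environment are worst cases adapted to the controller. The exact limits under latency, and for narrower models of the human arm, remain open.
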